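# Constraining the State Estimate in Particle Filtering: An Impossibility Theorem and a Time-Uniform Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—A constraint can be imposed on every particle or only on the state estimate. We study whether the second option is compatible with time-uniform convergence. Consider any deterministic rule that keeps the Bayes update when its mean lies in a given interval, and otherwise replaces it by a feasible law. If an endpoint of the interval has at least two states on each side, there is one strongly mixing model in which every such rule is unstable. Along some bounded observation sequence, two priors at distance $d$ are driven a fixed distance apart in $O(\log(1/d))$ steps. In the worst case, the number of particles must then grow exponentially with the horizon. For strictly feasible constraints on finite spaces, the endpoint condition is also necessary. We then give a remedy, which is to project the law of the whole trajectory. For strongly mixing models with likelihoods bounded above and below, and nondegenerate convex constraints on bounded moments, this filter forgets its prior exponentially fast. We approximate it with error $O(N^{-1/2})$, uniformly in time, at cost $O(N)$ per step.**

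***Index Terms*—Constrained particle filter; filter stability; information projection; uniform convergence.**

## I. Introduction

Tracking and process monitoring often come with bounds on the state that the dynamical model does not encode. The usual response in particle filtering is to discard or move the particles that violate the bounds, which truncates the posterior density. Amor, Bouaynaya, Shterenberg and Chebbi [1] bounded the resulting error by the discarded mass, times a constant that grows exponentially in time. They also showed that the error is large when the posterior is poorly localized. They closed by calling for performance limits of constrained filtering, and for algorithms that act on the estimate and spare the density.

The theory of truncation has since advanced, and time-uniform bounds are available under stability or localization conditions [2]–[4]. Algorithms that constrain the estimate also exist. Mean density truncation and its variants [5], [6] keep the particles when their weighted mean is feasible and modify them otherwise. For Kalman filters, the corresponding operation is estimate projection [7]. To our knowledge, there is no time-uniform convergence theory for such schemes in nonlinear models.

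The benchmark is the unconstrained filter of a strongly mixing model. It forgets its prior for every observation sequence, and its particle approximation has error $O(N^{-1/2})$ uniformly in time [8]–[10]. Perturbation results [10], [11] bound the distance from a modified filter to the unconstrained one by the size of the modifications. Nudging [12] preserves convergence because its modifications vanish as $N\to\infty$. Neither approach shows that a filter with an active constraint can be computed to arbitrary accuracy over long horizons.

We prove the following results.

1. *Every recursive correction is unstable in the worst case.* Suppose an endpoint of an interval constraint has at least two states on each side. Then one strongly mixing model defeats every deterministic correction rule, including rules that are discontinuous, depend on time, know the model, or remember a prescribed number of past steps (Theorem 1). The bad observation sequence is bounded and depends on the rule. Exponentially many particles are needed (Corollary 1), also on continuous state spaces (Corollary 2).
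2. *The condition is sharp.* For all other strictly feasible interval constraints on a finite space, a stable rule exists (Theorem 2).
3. *Revising past corrections restores convergence.* Under mixing, boundedness and nondegeneracy assumptions, the information projection of the trajectory law is exponentially stable (Theorem 3). It has a time-uniform particle approximation with the same orders of cost and error as the unconstrained filter (Theorem 4).

Section V gives a model in which the most natural recursive rule fails for *every* observation sequence.

Several tools are borrowed. The obstruction in Theorem 1 is related to the absence of norm-one projections onto most hyperplanes in sequence spaces [13]. Information projection and its Pythagorean inequality are due to Csiszár [14], and their use for moment constraints on hidden sequences is known as posterior regularization [15]. Our exponential weights follow [16], and related sensitivity bounds in optimization appear in [17]. Growing sample sizes in gradient methods are studied in [18].

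## II. Filtering with a Constrained Estimate

### A. State-Space Model

The state $X_t$ is a Markov chain on a space $E$, with prior $\mu$ and kernel $K$. The observations $y_1,y_2,\dots$ are fixed, as in [1], and $g_t(x)$ is proportional to the likelihood of $y_t$. The Bayes update of a law $\pi$ is

$$\Psi_t(\pi)(dx)\propto g_t(x)\,\pi K(dx). \tag{1}$$

We write $\pi f=\int f\,d\pi$ and $\|\pi-\pi'\|=\sup_A|\pi(A)-\pi'(A)|$. The kernel is *strongly mixing* if, for some probability measure $\nu$ and some $\varepsilon>0$,

$$K(x,dx')=k(x,x')\nu(dx'),\qquad \varepsilon\le k\le 1/\varepsilon. \tag{2}$$

The symbol $\mathbb E$ refers to the randomness of an algorithm.

### B. Recursive Constrained Filters

Let $\phi:E\to\mathbb R$ and $-\infty\le a<b\le\infty$. A law $\pi$ is *feasible* if $a\le\pi\phi\le b$. A *recursive constrained filter with memory* $L\ge1$ starts from $\pi_0=\mu$ and sets

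$$\pi_t=\begin{cases}\Psi_t(\pi_{t-1}) & \text{if this law is feasible},\\ R_t(\pi_{t-L:t-1},\,y_{t-L+1:t}) & \text{otherwise}.\end{cases} \tag{3}$$

The *rule* $(R_t)$ is any sequence of maps with feasible values. For $t<L$, it uses the available history. Projection in any divergence, reweighting, and transport or insertion of mass all fit this definition.

One can instead run the unconstrained filter and correct only its output. That procedure is not of the form (3), and its estimate at time $t$ makes no use of the earlier constraints.

### C. The Path-Projected Filter

For the positive results we allow functions $\phi_s:E\to\mathbb R^p$ and closed convex sets $C_s\subset\mathbb R^p$. Let $P_t$ be the unconstrained law of $X_{1:t}$ given $y_{1:t}$. Define

$$\widehat P_t=\arg\min\big\{\mathrm{KL}(Q\|P_t):\ Q[\phi_s(X_s)]\in C_s,\ 1\le s\le t\big\}. \tag{4}$$

The *path-projected filter* $\widehat\pi_t$ is the law of $X_t$ under $\widehat P_t$.

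If (4) required $\phi_s(X_s)\in C_s$ almost surely, its last marginal would be exactly the truncated filter. For support constraints, therefore, projecting once and projecting step by step give the same answer. For constraints on the estimate, we will see that they behave very differently.

## III. Performance Limits of Recursive Constrained Filters

### A. Amplification of a Small Discrepancy

Let $E=\mathbb Z/n\mathbb Z$, with the states labelled in any fixed order. An endpoint $b$ *splits* $E$ if each of the sets

$$E_+=\{\phi>b\},\qquad E_-=\{\phi<b\}$$

has at least two elements. The definition for $a$ is the same.

The *ring model* is a slowly rotating chain observed in Gaussian noise:

$$K(i,i+1)=\delta,\qquad K(i,j)=\delta^2\ \ (j\ne i,i+1),\qquad Y_t=e_{X_t}+V_t. \tag{5}$$

The remaining transition mass stays at $i$. The $e_i$ are the coordinate vectors, and the $V_t$ are independent standard Gaussian vectors in $\mathbb R^n$. For small $\delta$, all entries of $K$ are at least $\delta^2$, so (2) holds. The likelihood is $g_t(i)\propto e^{y_t(i)}$. We call $y_t$ *admissible* if $|y_t|_\infty\le2\log(1/\delta)$.

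The *gap* between positive laws is

$$r(\pi,\pi')=\frac{\max(\pi'/\pi)}{\min(\pi'/\pi)}-1 .$$

Since $\pi'\ge\pi/(1+r)$, we have $\|\pi-\pi'\|\le r$. Conversely, if all entries of $\pi$ are at least $c_1$ and $\|\pi-\pi'\|\le c_1/3$, then

$$r(\pi,\pi')\le 3\|\pi-\pi'\|/c_1. \tag{6}$$

An *arc* is a nonempty proper set of consecutive states. A *copy into* $j$ replaces the entry $u(j)$ of a vector by $u(j-1)$.

**Lemma 1.** *Let $n\ge3$. A vector with one entry equal to $0$ and another equal to $1$ can be turned into the indicator of any given arc by at most $5n$ copies.*

*Proof.* Suppose $u(i)=1$ and $u(j)=0$. Copying successively into $i+1,\dots,j-1$ and into $j+1,\dots,i-1$ produces the indicator of an arc. A copy into the first state of an arc removes that state, and a copy into the state after the arc adds it. Shrink the arc to one state, advance it to the desired starting point at two copies per position, and extend it. The four stages take at most $n$, $n$, $2n$ and $n$ copies. □

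The next lemma is the central step. Two runs are steered to opposite sides of the constraint boundary. The infeasible run must be corrected, and its recent history does not reveal where the other run is.

**Lemma 2.** *Suppose $b$ splits $E$. There are constants $c_1,r_0,\delta_0,\theta\in(0,1)$ and a feasible law $\mu^\circ\ge c_1$, depending only on $(\phi,a,b)$, with the following property.*

*Let $L\delta\le\delta_0$. Suppose two runs of (3) in the ring model satisfy $\pi_t\ge c_1$ and have gap $r\in(0,r_0]$ at time $t$. Then the next $\ell=5n+L+1$ observations can be chosen admissible so that one of the following holds:*

*(i) $\|\pi_{t+\ell}-\pi'_{t+\ell}\|\ge c_1r_0/3$;*

*(ii) $\pi_{t+\ell}\ge c_1$, and the new gap lies in $[(1+\theta/2)r,\ r_0]$.*

*Proof.* Constants $C$ and $O(\cdot)$ depend only on $(\phi,a,b)$. We take $r_0$ and $\delta_0$ small in terms of these constants. Put $D=\max|\phi-b|$.

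*Step 1: reference laws.* After any state $j$ is removed, states remain on both sides of $b$. Hence there is a law $\bar m^j$, positive exactly on $E\setminus\{j\}$, with mean in $(a,b)$. Put

$$m^j=(1-\delta^2)\bar m^j+\delta^2e_j,\qquad \mu^\circ=\frac1n\sum_j\bar m^j .$$

Going around the ring, we find an arc $S_0$ containing exactly one state $i_0\in E_+$ and exactly one state $j_0\in E_-$. Let $\mathcal S$ consist of the following arcs:

$$S_0,\qquad \{i\}\ \ (i\in E_+),\qquad E\setminus\{j_0\}.$$

We choose a positive law $\mu^*$ with mean $b$ such that $w(i)=\mu^*(i)(\phi(i)-b)$ has positive sum $w(S)$ over every $S\in\mathcal S$. To do so, prescribe $w$ up to a positive factor. Give it the value $2$ on $E_+$ and $-1$ at $j_0$, and give the rest of $E_-$ negative values that make the total zero. States with $\phi=b$ receive arbitrary positive mass. Set

$$\sigma=\tfrac12\min_{S\in\mathcal S}w(S),\qquad \theta=\frac{\sigma}{8D},\qquad c_1=\tfrac12\min_i\min\{\mu^\circ(i),\mu^*(i)\}.$$

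Finally, define

$$m^*(i)=\mu^*(i)\Big(1+\frac{\sigma r\,(\phi(i)-b)}{\operatorname{Var}_{\mu^*}\phi}\Big).$$

For small $r_0$, this is a law with entries at least $c_1$. Its mean is $b+\sigma r$, so it is infeasible.

*Step 2: steering.* Given the current law $\pi$ of the first run and a target law $m\ge\delta^2$, the observation $y(i)=\log(m(i)/\pi K(i))$ is admissible and makes the Bayes update equal to $m$.

Write $\pi'_t/\pi_t\propto1+ru$, where $\min u=0$ and $\max u=1$. Multiplication by a common likelihood changes this ratio only by a constant. Prediction replaces $u$ by $Bu$, where $B$ is the stochastic matrix

$$B(j,i)=\pi(i)K(i,j)/\pi K(j).$$

Thus $u$ stays in $[0,1]^n$ and the gap stays at most $r$, as long as the rule is not invoked. The means of $\mu^\circ$ and of the $m^j$ are bounded away from $a$ and $b$. So neither run invokes the rule when the first is steered to one of these laws.

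If $\pi\ge c_1$, then $B(i,i)\ge1-C\delta$ for all $i$. If $\pi=m^j$, the same holds for $i\ne j$. In that case state $j$ receives mass $\delta m^j(j-1)$ from $j-1$ and at most $2\delta^2$ from elsewhere, so $B(j,j-1)\ge1-C\delta$. Up to an error $C\delta$ in the supremum norm, prediction is therefore the identity in the first case and a copy into $j$ in the second.

Fix $S\in\mathcal S$. By Lemma 1, some copies into $j_1,\dots,j_k$, with $k\le5n$, turn $u$ into $\mathbf 1_{S^c}$. Steer the first run through

$$m^{j_1},\dots,m^{j_k},\ \underbrace{\mu^\circ,\dots,\mu^\circ}_{5n-k+L},\ m^*. \tag{7}$$

Copies are nonexpansive in the supremum norm, so the errors add. At time $t+\ell$, the two Bayes updates are $m^*$ and a law proportional to $m^*(1+ru)$, where now

$$|u-\mathbf 1_{S^c}|_\infty\le e:=CL\delta. \tag{8}$$

We take $\delta_0$ small enough that $e\le\theta/6$.

*Step 3: only the first run is corrected.* We have

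$$\sum_i m^*(i)(1+ru(i))(\phi(i)-b)=r\,[\sigma-w(S)+O(r+e)]<0 .$$

The second update thus has mean below $b$. It is also within $Cr$ of $\mu^*$, so its mean exceeds $a$. It is feasible and is kept.

The first update is replaced by a feasible law $\xi$. *This law does not depend on $S$.* Indeed, by (7), the time, the last $L$ laws of the first run, and the last $L$ observations are the same for every $S$. We may therefore choose $S$ knowing $\xi$.

If $\|\xi-\mu^*\|\ge c_1$, the runs are at least $c_1-Cr_0\ge c_1/2$ apart, and (i) holds. Assume from now on that $\|\xi-\mu^*\|<c_1$, so that $\xi\ge c_1$.

*Step 4: the correction moves away from some candidate.* Put $h=\xi/m^*$. We claim that there are $S\in\mathcal S$, $i\in S$ and $j\notin S$ with

$$h(i)>(1+\theta r)h(j). \tag{9}$$

Suppose not, and pick $i_1\in E_+\setminus\{i_0\}$. Using the arcs $E\setminus\{j_0\}$, $S_0$ and $\{i_1\}$ in turn gives

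$$\max_{E_-}h\le(1+\theta r)h(j_0)\le(1+\theta r)^2h(i_1)\le(1+\theta r)^3\min_{E_+}h .$$

Let $A_\pm=\sum_{E_\pm}m^*|\phi-b|$. Then $A_+-A_-=\sigma r$ and $A_-\le D$. Since $\xi\phi\le b$, we have $A_+\min_{E_+}h\le A_-\max_{E_-}h$. Hence

$$1+8\theta r=1+\frac{\sigma r}{D}\le\frac{A_+}{A_-}\le(1+\theta r)^3\le1+7\theta r,$$

a contradiction.

Choose $S,i,j$ as in (9). The ratio of the two runs is proportional to $(1+ru)/h$. By (8), the new gap $r'$ satisfies

$$1+r'\ge(1+\theta r)\frac{1+r(1-e)}{1+re}\ge(1+\theta r)\big(1+(1-3e)r\big).$$

Thus $r'\ge(1+\theta/2)r$. If $r'\le r_0$, we have (ii). Otherwise (6) gives (i). □

### B. The Impossibility Theorem

**Theorem 1.** *Suppose $a$ or $b$ splits $E$. There are constants $\delta_0,C>0$ and $c\in(0,1/2)$, and a feasible law $\mu^\circ$, depending only on $(\phi,a,b)$, such that the following holds in the ring model whenever $L\delta\le\delta_0$.*

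*Take any recursive constrained filter with memory $L$, any prior $\mu'$ with $0<d:=\|\mu'-\mu^\circ\|\le c$, and any integer $T\ge0$. There are admissible observations and a time*

$$T\le t\le C\big(T+L\log(1/d)\big)$$

*at which the runs started from $\mu^\circ$ and $\mu'$ satisfy $\|\pi_t-\pi'_t\|\ge c$.*

*Proof.* By symmetry, assume that $b$ splits. Let $c=c_1r_0/3$. By (6), the initial gap lies in $[d,r_0]$.

For the first $T$ steps, steer the first run to $\mu^\circ$. By Step 2 of Lemma 2, each step multiplies the gap by a factor in $[1-C\delta,1]$. The gap at time $T$ is therefore in $[de^{-2C\delta T},r_0]$.

Now apply Lemma 2 repeatedly. Alternative (ii) can occur only $O(\log(1/d)+\delta T)$ times in succession, after which (i) occurs. Each round takes $O(L)$ steps, and $L\delta\le1$. □

Since $T$ is arbitrary, no such filter forgets its prior uniformly over admissible observations. In the same model, the unconstrained filter does so exponentially fast. The same is true of the filter truncated to any nonempty set, since truncation only modifies the likelihood.

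**Corollary 1.** *In the setting of Theorem 1, let $\pi^N_t$ be produced by any randomized algorithm that accesses the prior only through $N$ independent samples. There are a prior, admissible observations, a function $f:E\to[0,1]$ and a time $t\le C'L\log(2N)$ such that*

$$\mathbb E|\pi^N_tf-\pi_tf|\ge c/4 .$$

*Here $C'$ depends only on $(\phi,a,b)$. Guaranteeing an error below $c/4$ up to time $T$ thus requires $N\ge\frac12e^{T/(C'L)}$.*

*Proof.* Apply Theorem 1 with $d=c/N$ and no waiting period. Choose $f$ with $|\pi_tf-\pi'_tf|\ge c$. The samples from the two priors can be coupled to agree with probability at least $1-Nd\ge1/2$. With common auxiliary randomness, the outputs then agree, and their errors sum to at least $c$. One of the two expected errors is at least $c/4$. □

Allowing the rule to move mass anywhere in a continuum does not help.

**Corollary 2.** *Let $E$ be a compact connected subset of a Euclidean space. Let $\phi$ be continuous, with $\min\phi<b<\max\phi$. For every $L$, there is a strongly mixing Feller model on $E$, with continuous likelihoods, in which the conclusions of Theorem 1 and Corollary 1 hold for every rule with memory $L$. The function $f$ can be taken continuous.*

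*Proof.* Choose points $x_1,\dots,x_4$ with

$$\min\phi=\phi(x_1)<\phi(x_2)<b<\phi(x_3)<\phi(x_4)=\max\phi .$$

Piecewise linear interpolation in the value of $\phi$ gives continuous functions $\chi_i\ge0$ such that

$$\sum_i\chi_i=1,\qquad \sum_i\phi(x_i)\chi_i=\phi,\qquad \chi_i(x_i)=1 .$$

From $x$, let the chain select $x_i$ with probability $\chi_i(x)$ and then make one step of (5) on the four points. Let $Y_t=\chi(X_t)+V_t$.

All Bayes updates are supported on the four points. Any law $\xi$ on $E$ has the same mean and the same prediction as $\sum_i(\xi\chi_i)\delta_{x_i}$, so we may use the latter in Lemma 2. The rule is invoked only when its last $L$ laws equal $\mu^\circ$, and the proofs apply unchanged. The function $f$ is a sum of some of the $\chi_i$. □

### C. Sharpness of the Splitting Condition

**Theorem 2.** *Let $E$ be finite. Suppose some positive law has mean in $(a,b)$, and neither endpoint splits $E$. Then there is a rule, depending only on the current Bayes update, with the following property. For every positive matrix $K$, the filter (3) forgets its prior exponentially fast and has a particle approximation with*

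$$\sup_t\mathbb E\|\pi^N_t-\pi_t\|\le C/\sqrt N .$$

*Both statements are uniform over priors and positive likelihoods.*

*Proof.* Consider the endpoint $b$, and note that $E_-\neq\emptyset$. If $E_+$ is empty, do nothing. If $E_+=\{i\}$, replace $\pi(i)$ by

$$\min\Big\{\pi(i),\ \sum_{j\in E_-}\pi(j)\frac{b-\phi(j)}{\phi(i)-b}\Big\}.$$

In the remaining case, $E_-=\{j\}$, replace $\pi(j)$ by

$$\max\Big\{\pi(j),\ \sum_{i\in E_+}\pi(i)\frac{\phi(i)-b}{b-\phi(j)}\Big\}.$$

After normalization, these maps fix the laws with mean at most $b$ and send the others to mean $b$. Before normalization, they are order preserving and homogeneous. They are therefore nonexpansive in Hilbert's metric $d_H=\log(1+r)$. Composing with the analogous map for $a$ gives the rule.

Multiplication by a positive likelihood preserves $d_H$. Birkhoff's theorem [19] provides $\tau\in(0,1)$ and $\Delta\ge1$ with

$$d_H(\pi K,\pi'K)\le\min\{\Delta,\ \tau d_H(\pi,\pi')\}.$$

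Since $\|\pi-\pi'\|\le d_H(\pi,\pi')$, forgetting follows.

For the particle version, start from $\pi^N_0=\mu$. Draw $N$ points from $\pi^N_{t-1}K$, weight them, and apply the rule. If some state is missed, output a fixed feasible law.

Let $Z_t\in[0,\infty]$ be the Hilbert distance between the empirical law of the sample and $\pi^N_{t-1}K$. The entries of the latter are at least $\min K$, so (6) gives $\mathbb E\min\{Z_t,\Delta/\tau\}\le C/\sqrt N$. The quantity $D_t=\min\{d_H(\pi^N_t,\pi_t),\Delta/\tau\}$ satisfies $D_0=0$ and

$$D_t\le\tau D_{t-1}+\min\{Z_t,\Delta/\tau\}.$$

Taking expectations and summing proves the bound. □

## IV. Optimality and Convergence of Path Projection

In this section $E$ is a general state space.

**Assumption A.** For some $\varepsilon\in(0,1)$, the kernel satisfies (2), and for every $s$ we have $\varepsilon\le g_s\le1$ and $|\phi_s|\le1$. Moreover, $C_s$ contains a point $z_s$ such that

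$$\nu\{x:\ v\cdot(\phi_s(x)-z_s)\le-\varepsilon\}\ge\varepsilon\quad\text{for all unit vectors }v. \tag{10}$$

Condition (10) places some feasible value well inside the convex hull of the values of $\phi_s$. It implies $|z_s|\le1$, and it permits equality constraints. After rescaling $\phi$ and $g_s$, Assumption A holds in the models of Theorem 1 and Corollary 2 for all admissible observations.

Constants below depend only on $\varepsilon$ and the number $p$ of moments.

### A. A Contraction for the Multipliers

Fix $t$. For $\lambda=(\lambda_1,\dots,\lambda_t)\in(\mathbb R^p)^t$, define

$$dP^\lambda=\frac{e^{-\sum_s\lambda_s\cdot\phi_s(x_s)}}{Z(\lambda)}\,dP_t,\qquad m_s(\lambda)=P^\lambda[\phi_s(X_s)].$$

This is the posterior for the likelihoods $G_s=g_se^{-\lambda_s\cdot\phi_s}$. Put $h_t=G_t$ and $h_s=G_s\,Kh_{s+1}$ for $s<t$. We use two consequences of (2).

**(F1)** Under $P^\lambda$, the state is a Markov chain with transitions $k(x,x')h_s(x')\nu(dx')/Kh_s(x)$. These do not depend on the prior, and each dominates $\varepsilon^2h_s\nu/\nu h_s$. Each therefore contracts oscillations and total variation by the factor $\rho=1-\varepsilon^2$. In particular, if $|f|,|f'|\le1$, then

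$$|\operatorname{Cov}_{P^\lambda}(f(X_s),f'(X_{s'}))|\le\rho^{|s-s'|}. \tag{11}$$

**(F2)** Let $\nu_s^\lambda$ be the probability measure proportional to $e^{-\lambda_s\cdot\phi_s}\nu$. Given all other coordinates, the law of $X_s$ is $\nu^\lambda_s$ reweighted by $g_s$ and at most two transition factors. Its density with respect to $\nu_s^\lambda$ thus lies in $[\varepsilon^5,\varepsilon^{-5}]$. The same bounds hold for the marginal law of $X_s$.

Set $\Lambda=\varepsilon^{-1}\log(2\varepsilon^{-12})$ and $\mathcal B=\{\lambda:\max_s|\lambda_s|\le\Lambda\}$.

**Lemma 3.** *Problem (4) has a unique solution. It equals $P^{\hat\lambda}$ for some $\hat\lambda\in\mathcal B$ satisfying*

$$m_s(\hat\lambda)\in\arg\max_{z\in C_s}\hat\lambda_s\cdot z,\qquad 1\le s\le t. \tag{12}$$

*Every law $Q$ that meets the constraints in (4) satisfies*

$$\mathrm{KL}(Q\|P_t)\ge\mathrm{KL}(Q\|\widehat P_t)+\mathrm{KL}(\widehat P_t\|P_t). \tag{13}$$

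*Proof.* Consider the proper, lower semicontinuous, convex function

$$\log Z(\lambda)+\sum_s\sup_{z\in C_s}\lambda_s\cdot z .$$

The law $P_t$ dominates a positive multiple of $\nu^{\otimes t}$. Taking $z=z_s$ and using (10) bounds the function below by $\varepsilon\sum_s|\lambda_s|$ minus a quantity independent of $\lambda$. A minimizer $\hat\lambda$ therefore exists, and its optimality condition is (12).

By (12), the integral of $\log(dP^{\hat\lambda}/dP_t)$ under any feasible $Q$ is at least its integral under $P^{\hat\lambda}$. This proves (13) with $P^{\hat\lambda}$ in place of $\widehat P_t$, and hence optimality and uniqueness.

Suppose $R=|\hat\lambda_s|>\Lambda$, and put $F=\hat\lambda_s\cdot(\phi_s-z_s)/R$. Then $|F|\le2$, and (F2) and (10) give

$$P^{\hat\lambda}[F(X_s)]\le\frac{2\varepsilon^{-5}-\varepsilon^7e^{R\varepsilon}}{\nu(e^{-RF})}<0 .$$

This contradicts (12). □

Let $\Pi_A$ denote Euclidean projection onto a closed convex set $A$. For a step size $\omega>0$, define

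$$T_s(v)=\Pi_{\{|\cdot|\le\Lambda\}}\big(v-\Pi_{\omega C_s}v\big),\qquad \Phi(\lambda)_s=T_s\big(\lambda_s+\omega m_s(\lambda)\big).$$

Each $T_s$ is nonexpansive, and (12) shows that $\Phi(\hat\lambda)=\hat\lambda$. We measure multipliers in a norm that discounts the past:

$$|\lambda|_\gamma^2=\sum_{s=1}^te^{-2\gamma(t-s)}|\lambda_s|^2 .$$

**Lemma 4.** *There are $\omega,\gamma>0$ and $q<1$, depending only on $\varepsilon$, such that $\rho e^\gamma<1$ and $\Phi$ is a $q$-contraction of $\mathcal B$ for $|\cdot|_\gamma$. Moreover, for $|f|\le1$,*

$$\big|P^\lambda[f(X_t)]-P^{\lambda'}[f(X_t)]\big|\le C|\lambda-\lambda'|_\gamma. \tag{14}$$

*Proof.* The Jacobian of $m$ is $-H$, where $H$ is the covariance matrix of $(\phi_s(X_s))_{s\le t}$. By (11), its $(s,s')$ block has norm at most $\rho^{|s-s'|}$. Thus $\|H\|_{\rm op}\le2/(1-\rho)$.

Applying (10) to $v$ and $-v$ gives $\operatorname{Var}_\nu(v\cdot\phi_s)\ge2\varepsilon^3$ for unit $v$. By (F2), for $\lambda\in\mathcal B$, the variance of $v\cdot\phi_s(X_s)$ given the other coordinates is at least $2\alpha$, where $\alpha=\varepsilon^8e^{-2\Lambda}$. The odd coordinates are independent given the even ones, so

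$$\operatorname{Var}\Big(\sum_sv_s\cdot\phi_s(X_s)\Big)\ge2\alpha\sum_{s\text{ odd}}|v_s|^2 .$$

Averaging this with the corresponding bound for even $s$ gives $H\succeq\alpha I$.

Let $W$ be block diagonal with blocks $e^{-\gamma(t-s)}I$, and put $A=WHW^{-1}$. The Schur test gives

$$\|A-H\|_{\rm op}\le2\sum_{j\ge1}\rho^j(e^{\gamma j}-1).$$

Choose $\gamma>0$ so that $\rho e^\gamma<1$ and the right side is at most $\alpha/2$. Then $v\cdot Av\ge\alpha|v|^2/2$ and $\|A\|_{\rm op}\le\Gamma:=2/(1-\rho)+\alpha/2$. With $\omega=\alpha/(2\Gamma^2)$,

$$\|I-\omega A\|_{\rm op}^2\le1-\omega\alpha+\omega^2\Gamma^2=1-\frac{\alpha^2}{4\Gamma^2}=:q^2 .$$

Integrating along segments in $\mathcal B$ shows that $\lambda\mapsto\lambda+\omega m(\lambda)$ is $q$-Lipschitz for $|\cdot|_\gamma$. The maps $T_s$ act on separate coordinates, so they preserve this bound.

Finally, differentiation and (11) bound the left side of (14) by $\sum_s\rho^{t-s}|\lambda_s-\lambda'_s|$. The Cauchy–Schwarz inequality and $\rho e^\gamma<1$ complete the proof. □

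**Theorem 3.** *Under Assumption A, the path-projected filters for any two priors satisfy*

$$\|\widehat\pi_t-\widehat\pi'_t\|\le Ce^{-\gamma t}. \tag{15}$$

*If $\pi^{\rm u}_t$ denotes the unconstrained filter, then*

$$\|\widehat\pi_t-\pi^{\rm u}_t\|\le C\sum_{s=1}^te^{-\gamma(t-s)}\operatorname{dist}\big(P_t[\phi_s(X_s)],C_s\big). \tag{16}$$

*Proof.* By Lemma 4, every $\lambda\in\mathcal B$ satisfies

$$|\lambda-\hat\lambda|_\gamma\le\frac{|\Phi(\lambda)-\lambda|_\gamma}{1-q}. \tag{17}$$

Use primes for the second prior. By (F1), changing the prior at fixed $\lambda$ changes the law of $X_s$ by at most $\rho^{s-1}$. Since $\hat\lambda'=\Phi'(\hat\lambda')$,

$$|\Phi(\hat\lambda')-\hat\lambda'|_\gamma^2\le4\omega^2\sum_se^{-2\gamma(t-s)}\rho^{2(s-1)}\le Ce^{-2\gamma t}.$$

Combining (17), (14) and (F1) gives (15).

For (16), take $\lambda=0$ in (17), note that $|\Phi(0)_s|\le\omega\operatorname{dist}(m_s(0),C_s)$, and apply (14). □

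The bound (16) vanishes when the smoothed means are feasible, however poorly localized the posterior is. By convexity, each distance in (16) is also at most $2P_t(\phi_s(X_s)\notin C_s)$. If these smoothing probabilities are all at most $\eta$, the distance to the unconstrained filter is at most $C\eta$, with $C$ independent of time.

### B. A Time-Uniform Particle Approximation

Choose $\beta>1$ with $\sqrt\beta\,\max\{q,e^{-\gamma}\}<1$, and let $J=\lceil\log_\beta N\rceil$. At time $t$, set $\lambda^0=0$ and perform the following pass for $j=0,\dots,J$.

1. Put $s_0=\max\{1,t-j\}$ and $n_s=\lceil\beta^{\,j-t+s}\rceil$ for $s_0\le s\le t$. If $s_0=1$, draw $n_1$ independent particles from $\mu K$. Otherwise $n_{s_0}=1$, and this particle is placed arbitrarily.
2. Run a bootstrap filter from $s_0$ to $t$, with multinomial resampling, $n_s$ particles at time $s$, and likelihoods $g_se^{-\lambda^j_s\cdot\phi_s}$. Let $\widetilde P^j$ be the final weighted law of the ancestral paths.
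3. Set $\lambda^{j+1}_s=T_s\big(\lambda^j_s+\omega\widetilde P^j[\phi_s(X_s)]\big)$ for $s\ge s_0$. Earlier multipliers remain zero.

The output $\widehat\pi^N_t$ is the last marginal of $\widetilde P^J$. The reported estimate is $\Pi_{C_t}(\widehat\pi^N_t\phi_t)$, which always satisfies the constraint.

Early passes and distant times receive few particles, because their errors are later contracted.

**Lemma 5.** *Conditionally on the earlier passes, for $|f|\le1$ and $s_0\le s\le t$,*

$$\big\|\widetilde P^j[f(X_s)]-P^{\lambda^j}[f(X_s)]\big\|_{L^2}\le C\beta^{-(j-t+s)/2}.$$

*Proof.* We use the standard telescoping decomposition [9]. Write $\lambda=\lambda^j\in\mathcal B$. On paths ending at time $i$, let $f_i=f(x_s)$ if $i\ge s$, and $f_i=P^\lambda[f(X_s)\mid X_i=x_i]$ if $i<s$. By (F1) and (2),

$$\operatorname{osc}f_i\le2\rho^{(s-i)^+},\qquad \frac{\sup h_i}{\inf h_i}\le\varepsilon^{-3}e^{2\Lambda}.$$

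For a law $\eta$ on such paths, put $F_i(\eta)=\eta(h_if_i)/\eta(h_i)$. Let $\eta_i$ be the empirical law of generation $i$ before weighting, so that $F_t(\eta_t)=\widetilde P^j[f(X_s)]$.

Given the past, generation $i>s_0$ is an independent sample from a law $\bar\eta_i$. The identities $h_{i-1}=G_{i-1}Kh_i$ and $h_{i-1}f_{i-1}=G_{i-1}K(h_if_i)$ give $F_i(\bar\eta_i)=F_{i-1}(\eta_{i-1})$. Consequently,

$$F_i(\eta_i)-F_{i-1}(\eta_{i-1})=\frac{\eta_i\big(h_i\,[f_i-F_i(\bar\eta_i)]\big)}{\eta_i(h_i)} .$$

The numerator is conditionally an average of independent centered variables. The quotient therefore has $L^2$ norm at most $C\rho^{(s-i)^+}/\sqrt{n_i}$.

The same bound, with $i=s_0$, holds for $F_{s_0}(\eta_{s_0})-P^\lambda[f(X_s)]$. If $s_0=1$, this follows by the same argument. Otherwise, both terms are averages of $f_{s_0}$, and $n_{s_0}=1$. Summing over $i$ proves the lemma, since $\beta>1$ and $\rho\sqrt\beta<1$. □

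**Theorem 4.** *Under Assumption A, for every prior, every $N\ge1$ and every measurable $f$ with $|f|\le1$,*

$$\sup_{t\ge1}\big(\mathbb E|\widehat\pi^N_tf-\widehat\pi_tf|^2\big)^{1/2}\le\frac{C}{\sqrt N}. \tag{18}$$

*The reported estimate approximates $\widehat\pi_t\phi_t$ at the same rate. Each time step uses $O(N)$ particle operations, $O(\log^2(2N))$ projections onto the constraint sets, and only the last $O(\log(2N))$ observations.*

*Proof.* Coordinate $s$ of $\lambda^{j+1}-\Phi(\lambda^j)$ has $L^2$ norm at most $C\beta^{-(j-t+s)/2}$. For $s\ge s_0$, this follows from Lemma 5 and the nonexpansiveness of $T_s$. For $s<s_0$, it holds because the coordinate is bounded by $\Lambda$ and $j-t+s<0$. Therefore

$$\mathbb E|\lambda^{j+1}-\Phi(\lambda^j)|_\gamma^2\le C\beta^{-j}\sum_{i\ge0}(\beta e^{-2\gamma})^i\le C\beta^{-j}.$$

Put $d_j=(\mathbb E|\lambda^j-\hat\lambda|_\gamma^2)^{1/2}$. Lemmas 3 and 4 give

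$$d_0\le C,\qquad d_{j+1}\le qd_j+C\beta^{-j/2}.$$

Since $q\sqrt\beta<1$, we obtain $d_J\le C\beta^{-J/2}\le C/\sqrt N$. Now (14) and Lemma 5 with $s=t$ prove (18). Projection onto $C_t$ cannot increase the distance to $\widehat\pi_t\phi_t\in C_t$.

The total number of particles is at most

$$\sum_{j=0}^J\sum_{i=0}^j\lceil\beta^i\rceil=O(N).$$

All ancestral averages in a pass are obtained by accumulating the final weights backward through the genealogy, at a cost proportional to its size. Pass $j$ uses at most $j+1$ projections onto the constraint sets and the last $j+1$ observations. □

## V. An Explicit Example

The observations in Theorem 1 are chosen against the rule. For the most natural rule, no such choice is needed. Consider the step-by-step version of (4), which replaces an infeasible update $\tilde\pi$ by the feasible law minimizing $\mathrm{KL}(\cdot\|\tilde\pi)$.

Let $E=\{-1,0,1\}$ and $\phi(x)=x$, with the constraint $\pi\phi\le1/2$. Take any observation model whose likelihood ratios are bounded by some $G\ge1$, and put $\zeta=1/(10G)$. For $0<\varepsilon\le\zeta$, define the chain as follows. From every state, it moves to $-1$ with probability $\varepsilon$. It moves to $0$ with probability $\zeta$ from $-1$, and with probability $\varepsilon$ from the other states. Otherwise it moves to $1$.

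**Proposition 1.** *For small $\varepsilon$, there are two feasible priors for which the step-by-step projection satisfies $\|\pi_t-\pi'_t\|\ge1/10$ for all $t$ and all observations.*

*Proof.* Let $(p_-,p_0,p_+)$ be the predicted law, and put $v_t=\pi_t(-1)$. Then

$$p_-=\varepsilon,\qquad p_0=\zeta v_{t-1}+\varepsilon(1-v_{t-1}),\qquad p_+\ge4/5 .$$

The Bayes update has mean at least $1-G(p_0+2p_-)/p_+\ge5/8$. The projection is therefore an exponential tilt to mean $1/2$, and

$$\pi_t=\big(v_t,\ \tfrac12-2v_t,\ \tfrac12+v_t\big).$$

Tilting preserves $\pi(-1)\pi(1)/\pi(0)^2$. Hence

$$U(v_t):=\frac{v_t(\frac12+v_t)}{(\frac12-2v_t)^2}\in\frac{\varepsilon p_+}{p_0^2}\,[G^{-2},G^2].$$

The function $U$ increases on $(0,1/4)$, and $U(v)\ge2v$. Put $M=32G^2/\zeta^2$. If $v_{t-1}\ge1/8$, then $p_0\ge\zeta/8$, and so $v_t\le M\varepsilon$. If $v_{t-1}\le M\varepsilon$, then

$$U(v_t)\ge\frac{4}{5G^2(M+1)^2\varepsilon},$$

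which forces $v_t\ge1/8$ for small $\varepsilon$. Runs started with $v_0=1/8$ and $v_0=M\varepsilon$ thus alternate in opposite phases. They remain at least $1/8-M\varepsilon\ge1/10$ apart. □

Consider any particle version that draws $N$ independent points from $\pi^N_{t-1}K$ and computes $\pi^N_t$ from these points and $y_t$. At each step, two runs can be coupled to place all their particles at $1$ with probability at least $(4/5)^N$, so they eventually coincide. For every $N$ and every observation sequence, the sum of their expected errors therefore has lower limit at least $1/10$. The model satisfies Assumption A, so Theorems 3 and 4 apply to its path projection.

## VI. Conclusion

Correcting an infeasible estimate and feeding the result back can destroy the stability on which long-run particle filtering depends. For strictly feasible interval constraints on a finite space, a deterministic bounded-memory rule that is uniformly stable in every strongly mixing model exists exactly when neither endpoint splits the states. Path projection avoids the obstruction by revising earlier corrections. Under Assumption A, it is optimal in relative entropy, exponentially stable, and computable at the Monte Carlo rate uniformly in time.

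These results have two limitations. Theorem 1 concerns worst-case observations, and it leaves open which rules are stable for typical data. Theorems 3 and 4 use strong mixing, and their constants and tuning parameters deteriorate rapidly as $\varepsilon\to0$. Extending them to unbounded constraint functions and to kernels that violate (2) remains open.

## References

[1] N. Amor, N. C. Bouaynaya, R. Shterenberg, and S. Chebbi, "On the convergence of constrained particle filters," *IEEE Signal Processing Letters*, vol. 24, 2017.

[2] D. Crisan, A. López-Yela, and J. Míguez, "Stable approximation schemes for optimal filters," arXiv:1809.00301.

[3] U. Erdogan, G. J. Lord, and J. Míguez, "On a class of constrained Bayesian filters and their numerical implementation in high-dimensional state-space Markov models," arXiv:2512.11012.

[4] U. Erdogan, G. J. Lord, and J. Míguez, "On a class of constrained particle filters for continuous-discrete state space models," arXiv:2604.21538.

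[5] B. Ebinger, N. Bouaynaya, R. Polikar, and R. Shterenberg, "Constrained state estimation in particle filters," in *Proc. IEEE ICASSP*, 2015.

[6] N. Amor, G. Rasool, and N. C. Bouaynaya, "Constrained state estimation: A review," arXiv:1807.03463.

[7] D. Simon, "Kalman filtering with state constraints: A survey of linear and nonlinear algorithms," *IET Control Theory & Applications*, vol. 4, 2010.

[8] R. Atar and O. Zeitouni, "Exponential stability for nonlinear filtering," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 33, 1997.

[9] P. Del Moral and A. Guionnet, "On the stability of interacting processes with applications to filtering and genetic algorithms," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 37, 2001.

[10] F. Le Gland and N. Oudjane, "Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters," *Annals of Applied Probability*, vol. 14, 2004.

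[11] X. Boyen and D. Koller, "Tractable inference for complex stochastic processes," in *Proc. UAI*, 1998.

[12] Ö. D. Akyıldız and J. Míguez, "Nudging the particle filter," arXiv:1708.07801.

[13] J. Blatter and E. W. Cheney, "Minimal projections on hyperplanes in sequence spaces," *Annali di Matematica Pura ed Applicata*, vol. 101, 1974.

[14] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Annals of Probability*, vol. 3, 1975.

[15] K. Ganchev, J. Graça, J. Gillenwater, and B. Taskar, "Posterior regularization for structured latent variable models," *Journal of Machine Learning Research*, vol. 11, 2010.

[16] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Communications in Mathematical Physics*, vol. 34, 1973.

[17] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM Journal on Optimization*, vol. 32, 2022.

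[18] M. P. Friedlander and M. Schmidt, "Hybrid deterministic-stochastic methods for data fitting," *SIAM Journal on Scientific Computing*, vol. 34, 2012.

[19] G. Birkhoff, "Extensions of Jentzsch's theorem," *Transactions of the American Mathematical Society*, vol. 85, 1957.
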